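# The Sharp Small-Gain Threshold for Decoupled Fixed-Time Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the small-gain condition for decoupled fixed-time gradient play must depend on the number of players $N$. The setting is a strongly convex potential game with scalar actions, played through a fixed-time input-to-state stable plant. Each player applies the same scalar law to its own partial derivative. For a law with two exponents $0<\alpha<1<\beta$, Tang, Krstic, and Poveda proved fixed-time stability when the curvature of the potential exceeds $\sqrt N$ times the loop gain. We show that, in the worst case over their class of games and plants, the required factor is of exact order $N^\theta$, where $\theta=\max\{\frac{1-\alpha}{2(1+\alpha)},\frac{\beta-1}{2(\beta+1)}\}<\frac12$. The lower bound comes from periodic orbits in games with a common quadratic cost. We then optimize over all odd, increasing, continuous fixed-time laws that do not depend on $N$. A nondecreasing factor $b_N$ is achievable, up to a constant, if and only if $\sum_N 1/(Nb_N^2)<\infty$. Thus $(\ln N)^{1/2+\epsilon}$ is achievable for every $\epsilon>0$, while $\sqrt{\ln N}$ is not.

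## I. INTRODUCTION

### A. Motivation

Fixed-time stability (FxTS) gives convergence within a time that does not depend on the initial state [2]. Tang, Krstic, and Poveda [1] recently obtained this property for gradient controllers in feedback with a dynamic plant, without timescale separation. Let $\mu$ be the strong convexity constant of the steady-state objective, and let $K(\ell+\gamma)$ be the gain of the path through the plant. Their centralized controller needs $\mu>K(\ell+\gamma)$. Their decoupled controller, in which each of $N$ players uses only its own partial derivative, is certified under

$$\mu>\sqrt N\,K(\ell+\gamma). \tag{1}$$

In a large population, (1) allows only very weak interaction through the plant. This paper asks whether a growing factor is a property of the dynamics at all, what its true order is, and how far a better update law can reduce it.

### B. Literature Review

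Fixed-time gradient flows were developed in [3], and decoupled fixed-time flows for static games in [4]. Equilibrium seeking with a plant in the loop is studied in [5]. For the ordinary gradient controller, [6] gives a stability condition that is independent of the time constants. A small-gain condition for exponential Nash seeking by mechanical agents appears in [7], and input-to-state stability (ISS) of perturbed gradient flows is treated in [8].

These results give sufficient conditions. For decoupled fixed-time play through a plant without timescale separation, (1) is the best condition known to us. We know of no earlier lower bound that grows with $N$.

### C. Contributions

We work under the plant and game assumptions of [1, Sec. V]. Let $\kappa_N$ be the smallest factor that can replace $\sqrt N$ in (1) for all such plants and games.

1. Theorem 1 bounds $\kappa_N$ from above and below for every fixed-time law $\phi$, in terms of the variation of $\phi(s)/s$. The lower bound exhibits a periodic orbit, so it applies to every method of analysis.
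2. For the law of [1], Theorem 2 gives $cN^\theta\le\kappa_N\le N^\theta$. The exponents simulated in [1] give $\theta=1/10$. Theorem 3 shows that every exponent below $\theta$ already occurs for potentials whose condition number is bounded independently of $N$.
3. Theorem 4 characterizes, by an integral test, the nondecreasing bounds on $\kappa_N$ that a single fixed-time law can achieve. In particular, $\kappa_N$ is unbounded for every such law.

### D. Ideas Taken from Earlier Work

The upper bound uses the max-type Lyapunov function of [9], as do [1] and [6], together with an algebraic identity from [1]. The constant $1/S_N$ below is a nonlinear analogue of the operator cosine [10]. Building a destabilizing system from a worst-case signal is the classical route to converse small-gain theorems [11]. Our worst-case signal is inspired by friction-driven crawling [12], [13], and is generated by extremal aiming [14].

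Section II collects preliminaries, and Section III proves the general bounds. Section IV treats the law of [1], Section V optimizes the law, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. PRELIMINARIES

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ (quasi-)norm, and $\|e\|=\operatorname{ess\,sup}_t|e(t)|$. Let $\lfloor s\rceil^r=|s|^r\operatorname{sgn}s$. Scalar functions act on vectors componentwise. In $\mathbb R^3$, $\mathbf 1=(1,1,1)^\top$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The upper right Dini derivative is $D^+$.

**Definition 1.** A *fixed-time law* is an odd increasing homeomorphism $\phi$ of $\mathbb R$ with $\int_0^\infty ds/\phi(s)<\infty$.

The integral condition says exactly that $\dot s=-\phi(s)$ settles in fixed time. Since $s/\phi(s)\le\int_0^s d\sigma/\phi(\sigma)$, it forces $\phi(s)/s\to\infty$ as $s\to0$.

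For $\omega\in\mathbb R$, let $s>0$ solve $s\phi(s)=\mathrm e^\omega$, and set $\nu(\omega)=\phi(s)/s$. Then

$$s^2=\mathrm e^\omega/\nu(\omega),\qquad \phi(s)^2=\mathrm e^\omega\nu(\omega). \tag{2}$$

Both expressions increase with $\omega$, so $\ln\nu$ is 1-Lipschitz. Define

$$\underline R_N=\max_{|\omega|\le\ln N}\frac{\nu(\omega)}{\nu(0)},\qquad \overline R_N=\sup_{|\omega-\omega'|\le\ln N}\frac{\nu(\omega)}{\nu(\omega')},\qquad S_N=\sup_{z\in\mathbb R^N\setminus\{0\}}\frac{|z|\,|\phi(z)|}{z^\top\phi(z)}.$$

Note that $1\le\underline R_N\le\overline R_N\le N$ and $S_N\ge1$.

### B. Auxiliary Lemmas

**Lemma 1.** $S_N\le2\sqrt{\overline R_N}$.

*Proof.* Let $z^\top\phi(z)=\mathrm e^{\omega}$, and let $\underline\nu,\overline\nu$ be the extreme values of $\nu$ on $[\omega-\ln N,\omega]$. Whenever $z_i\phi(z_i)<\mathrm e^\omega/N$, increase $|z_i|$ until equality holds. This does not decrease $|z|$ or $|\phi(z)|$, and it at most doubles $z^\top\phi(z)$. All products $z_i\phi(z_i)$ now lie in $[\mathrm e^\omega/N,\mathrm e^\omega]$. By (2), $|z|^2\le2\mathrm e^\omega/\underline\nu$ and $|\phi(z)|^2\le2\mathrm e^\omega\overline\nu$. ∎

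**Lemma 2.** Let $0\le M<1/S_N$ and $\lambda=(1-M)/\sqrt N$. If $g,z\in\mathbb R^N$ satisfy $|z-g|\le M|g|$, then

$$g^\top\phi(z)\ge(1-MS_N)\,z^\top\phi(z)\ge(1-MS_N)\,\lambda|g|\,\phi(\lambda|g|).$$

*Proof.* As in the last lemma of [1], expanding the squares gives

$$|(1-M^2)g-z|^2=M^2|z|^2+(1-M^2)\big(|z-g|^2-M^2|g|^2\big)\le M^2|z|^2.$$

Hence $(1-M^2)g^\top\phi(z)\ge z^\top\phi(z)-M|z||\phi(z)|$, which yields the first inequality. The second holds because some entry of $z$ has modulus at least $|z|/\sqrt N\ge\lambda|g|$. ∎

### C. Fixed-Time Stability

**Definition 2.** An equilibrium $X^*$ of a continuous vector field is *FxTS* if there are $\varrho\in\mathcal K_\infty$ and $T<\infty$ such that every maximal solution is forward complete, satisfies $|X(t)-X^*|\le\varrho(|X(0)-X^*|)$, and equals $X^*$ for $t\ge T$.

**Lemma 3.** Let $\psi:(0,\infty)\to(0,\infty)$ be continuous, with $T=\int_0^\infty ds/\psi(s)<\infty$. Let $U(t)\ge0$ be continuous, with $D^+U\le-\psi(U)$ whenever $U>0$. Then $U$ is nonincreasing and vanishes for $t\ge T$.

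*Proof.* On any interval where $U>0$, the function $t\mapsto\int_0^{U(t)}ds/\psi(s)$ has Dini derivative at most $-1$. ∎

## III. A SMALL-GAIN THRESHOLD FOR GENERAL FIXED-TIME LAWS

### A. Model and Problem Statement

Player $i$ has an action $u_i\in\mathbb R$ and a $\mathcal C^1$ cost $J_i(x,u)$, where $x$ is the state of a plant with steady-state map $h$. The closed loop is

$$\dot x=f(x,u),\qquad \dot u_i=-\phi(\mathcal G_i(x,u)),\qquad \mathcal G_i=\frac{\partial h}{\partial u_i}^{\!\top}\nabla_xJ_i+\frac{\partial J_i}{\partial u_i}. \tag{3}$$

We use the hypotheses of [1, Sec. V], with constants $\ell,\gamma,\mu,K>0$.

**Assumption 1.** The map $f$ is continuous, $h$ is $\mathcal C^1$ and $\ell$-Lipschitz, and $f(h(u),u)=0$. For each $\hat u$ there are $a>0$, $p\in(0,1)$, and $q>1$ such that, for all $x,u$ and with $\tilde x=x-h(\hat u)$,

$$|\tilde x|\ge\gamma|u-\hat u|\implies 2\tilde x^\top f(x,u)\le-a|\tilde x|^{2p}-a|\tilde x|^{2q}.$$

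**Assumption 2.** The map $\mathcal G$ is $K$-Lipschitz in $x$, and $\mathcal G(h(u),u)=\nabla P(u)$ for a $\mu$-strongly convex $\mathcal C^1$ function $P$.

The minimizer $u^*$ of $P$ is the Nash equilibrium of the steady-state game. We call a plant and a game satisfying both assumptions a *loop*, and we call $\mu/(K(\ell+\gamma))$ its *ratio*.

**Definition 3.** The *threshold* $\kappa_N=\kappa_N(\phi)$ is the supremum of the ratios of the $N$-player loops for which $(h(u^*),u^*)$ is not FxTS for (3).

Thus $\mu>\kappa K(\ell+\gamma)$ is a valid stability criterion exactly when $\kappa\ge\kappa_N$.

A *quadratic loop with matrix* $Q=Q^\top\succeq I$ is a loop with $\mu=1$ and linear $h$ in which all players share the cost

$$J(x,u)=\tfrac12u^\top Qu+Ku^\top Hx,$$

where $H$ selects $N$ coordinates of $x$ and $Hh\equiv0$. To construct such loops, we study gradient play with a measurement error $e$:

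$$\dot u=-\phi(Qu+e),\qquad u(0)=0. \tag{4}$$

Let $\Gamma(Q)$ be the supremum of $|u(t)|/\|e\|$ over all $t>0$, all nonzero bounded measurable $e$, and all solutions of (4). A constant error shows that $\Gamma(I)\ge1$.

### B. Main Result

**Theorem 1.** For every fixed-time law $\phi$ there is $c>0$ such that, for all $N\ge1$,

$$c\sqrt{\underline R_N}\le\kappa_N\le S_N\le2\sqrt{\overline R_N}.$$

Moreover, some $N$-player quadratic loop with ratio at least $c\sqrt{\underline R_N}$ has a nonconstant periodic solution.

*Proof.* **Upper bound.** By Lemma 1, it suffices to prove FxTS when $M:=K(\ell+\gamma)/\mu<1/S_N$. Let $\tilde x=x-h(u^*)$, $\tilde u=u-u^*$, $g=\nabla P(u)$, and

$$W=\sqrt{2(P(u)-P(u^*))/\mu},\qquad U=\max\{|\tilde x|/\gamma,\,W\}.$$

Strong convexity gives $|\tilde u|\le W\le|g|/\mu$. There are two cases.

1. If $U=|\tilde x|/\gamma>0$, then $|\tilde x|\ge\gamma|\tilde u|$. By Assumption 1, $|\tilde x|/\gamma$ decreases at a rate of at least $\psi_1(U):=\frac a{2\gamma}\big((\gamma U)^{2p-1}+(\gamma U)^{2q-1}\big)$.
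2. If $U=W>0$, then $|\mathcal G(x,u)-g|\le K(|\tilde x|+\ell|\tilde u|)\le M|g|$. Since $\mu W\dot W=-g^\top\phi(\mathcal G)$, Lemma 2 gives

$$\dot W\le-\psi_2(W),\qquad \psi_2(s):=(1-MS_N)\lambda\,\phi(\lambda\mu s). \tag{5}$$

Therefore $D^+U\le-\min\{\psi_1(U),\psi_2(U)\}$ whenever $U>0$. Both $1/\psi_1$ and $1/\psi_2$ are integrable on $(0,\infty)$, so Lemma 3 applies. Since $U$ is continuous, positive definite, and proper, the equilibrium is FxTS.

**Lower bound.** By Lemma 4 in the Appendix, it suffices to find $Q\succeq I$ with $\Gamma(Q)\ge c\sqrt{\underline R_N}$, and then to halve $c$. For $N<6$, take $Q=I$. Let $N\ge6$, fix $|\omega|\le\ln N$, and let $s\phi(s)=\mathrm e^\omega$.

Choose positive integers $m,n\le N/6$ with

$$\chi:=m/(n\mathrm e^\omega)\in[1/11,11].$$

For $\omega\ge0$, take $n=1$ and $m=\min\{\lfloor\mathrm e^{|\omega|}\rfloor,\lfloor N/6\rfloor\}$. For $\omega<0$, exchange these two values.

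Form three groups of $m$ players, with mean actions $y\in\mathbb R^3$, and three groups of $n$ players, with mean actions $\eta\in\mathbb R^3$. Let $\delta,C$ be the constants of Lemma 5 in the Appendix. Set $\Delta=\min\{\delta/(4C),s/\phi(s)\}$ and $B=\phi(s)/(2C)$. Define $Q\succeq I$ by

$$u^\top Qu=|u|^2+m\Delta|\tau|^2,\qquad \tau=(\Pi y-\eta/B)/\Delta.$$

In our trajectory, the players within a group act identically, and the unused players stay at zero. Then $(Qu)_i=y_j+(\Pi\tau)_j$ in the $j$th group of the first kind, and $(Qu)_i=\eta_j-\frac m{nB}\tau_j$ in the $j$th group of the second kind.

Let $\dot y=-\phi(y+\zeta)$ and $y(0)=0$, where $\zeta$ is generated by the rule of Lemma 5 from $\varepsilon=y-\frac{\delta t}2\mathbf 1$. For $t\le1$, as long as $|y|_\infty\le\delta$, that lemma gives $|\varepsilon|\le C\Delta\le\delta/4$, and hence $|y|_\infty\le3\delta/4$. By continuity, these bounds hold on all of $[0,1]$. In particular, $y_j(1)\ge\delta/4$.

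Set $\eta=B(\Pi y-\Delta\zeta)$, so that $\eta(0)=0$ and $\tau=\zeta=\Pi\zeta$. The groups of the first kind then satisfy (4) with zero error. Since $\Pi y=\Pi\varepsilon$,

$$|\eta|\le2BC\Delta\le s,\qquad |\dot\eta|\le2BC=\phi(s).$$

A player in the $j$th group of the second kind satisfies (4) with

$$e_i=-\phi^{-1}(\dot\eta_j)-\eta_j+\tfrac m{nB}\zeta_j,\qquad |e_i|\le2s(1+C^2\chi).$$

Consequently,

$$\Gamma(Q)\ge\frac{\sqrt{3m}\,\delta/4}{2s\sqrt{3n}\,(1+C^2\chi)}=\frac{\delta\sqrt\chi}{8(1+C^2\chi)}\sqrt{\nu(\omega)}.$$

Maximizing over $\omega$ completes the proof. ∎

The construction has a mechanical reading. The three groups $y_j$ are bodies subject to friction, and $\tau$ is a set of internal forces with zero sum. Under linear friction, such forces cannot move the center of the bodies. Under nonlinear friction, they let the bodies crawl away from the equilibrium. The forces come through a lever from groups that operate where $\phi(s)/s$ is large, so a small error supplies the required power.

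**Remark 1.** The instability needs both decoupling and nonlinearity. Whenever their ratio exceeds one, the loops constructed here are FxTS under the centralized controller, by [1, Thm. 2]. They are also globally asymptotically stable under $\phi(s)=s$, by the upper-bound argument with $S_N=1$.

**Remark 2.** The threshold is a worst-case quantity. The plant of Lemma 4 is nonlinear, has dimension $N+3$, and is built for the purpose. Taking $b=1$ in that lemma gives $\ell=1$ and $\gamma=5$ for every $N$, at the cost of a factor $6$ in $c$.

## IV. GRADIENT PLAY WITH THE TWO-POWER LAW

### A. The Sharp Exponent

The law used in [1] is

$$\phi(s)=\lfloor s\rceil^\alpha+\lfloor s\rceil^\beta,\qquad 0<\alpha<1<\beta, \tag{6}$$

where $\alpha=1-\xi_1$ and $\beta=1-\xi_2$ in the notation of that paper. Let

$$\theta=\max\left\{\frac{1-\alpha}{2(1+\alpha)},\ \frac{\beta-1}{2(\beta+1)}\right\}.$$

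**Theorem 2.** For the law (6), there is $c=c(\alpha,\beta)>0$ such that $cN^\theta\le\kappa_N\le N^\theta$ for all $N\geq1$. In particular, under Assumptions 1 and 2, the equilibrium of (3) is FxTS whenever

$$\mu>N^\theta K(\ell+\gamma).$$

*Proof.* We have $|z|\,|\lfloor z\rceil^r|=|z|_2|z|_{2r}^r$. Comparison of $\ell^p$ norms gives

$$|z|_2\le|z|_{1+\alpha},\qquad |z|_{2\alpha}^\alpha\le N^{\frac{1-\alpha}{2(1+\alpha)}}|z|_{1+\alpha}^\alpha,$$

$$|z|_2\le N^{\frac{\beta-1}{2(\beta+1)}}|z|_{1+\beta},\qquad |z|_{2\beta}^\beta\le|z|_{1+\beta}^\beta.$$

By the triangle inequality, $|z||\phi(z)|\le N^\theta z^\top\phi(z)$. Thus $S_N\le N^\theta$.

If $s\phi(s)=1/N$, then $s^{1+\alpha}\le1/N$, so $\nu(-\ln N)\ge s^{\alpha-1}\ge N^{\frac{1-\alpha}{1+\alpha}}$. If $s\phi(s)=N\ge2$, then $s\ge1$ and $2s^{1+\beta}\ge N$, so $\nu(\ln N)\ge(N/2)^{\frac{\beta-1}{\beta+1}}$. Hence $\underline R_N$ is at least a constant times $N^{2\theta}$. Theorem 1 gives both bounds. ∎

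**Example 1.** The simulations in [1] use $\alpha=2/3$ and $\beta=6/5$, so $\theta=1/10$. For $1024$ players, Theorem 2 lowers the factor in (1) from $32$ to $2$. For a million players, it lowers the factor from $1000$ to less than $4$.

### B. Well-Conditioned Potentials

The matrices used above become ill-conditioned as $N$ grows. The next result shows that almost the same growth occurs with bounded conditioning. The idea is to replace one long lever by a tree of short ones.

**Theorem 3.** Consider the law (6), and let $0<\theta'<\theta$. There are $L,c>0$, depending only on $\alpha,\beta,\theta'$, with the following property. For every $N$, some $N$-player quadratic loop with $I\preceq Q\preceq LI$ and ratio at least $cN^{\theta'}$ has a nonconstant periodic solution.

*Proof.* By Lemma 4, it suffices to bound $\Gamma(Q)$ from below.

**Step 1: Reduction to one power.** Let $r\in\{\alpha,\beta\}$ attain the maximum defining $\theta$, and let $\phi_0(s)=\lfloor s\rceil^r$. Suppose that a Lipschitz function $u$ solves (4) with law $\phi_0$ and error $e$. Then $u_\lambda(t)=\lambda u(\lambda^{r-1}t)$ solves (4) with law $\phi$ and error $e_\lambda=-\phi^{-1}(\dot u_\lambda)-Qu_\lambda$.

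Let $\lambda\to0$ if $r=\alpha$, and $\lambda\to\infty$ if $r=\beta$. Then $\lambda^{-1}\phi^{-1}(\lambda^r\,\cdot)\to\phi_0^{-1}$ locally uniformly, so $\|e_\lambda\|/\lambda\to\|e\|$. We may therefore work with $\phi_0$.

**Step 2: The potential.** Take $\delta,C$ from Lemma 5 for $\phi_0$. Set $G=8C/\delta$ and $c_0=\delta/(4GC)$, so that $G^2c_0=2$. Fix integers $n\ge2$ and $D\ge0$.

- If $r<1$, let $m_i=n^i$, and define $A>0$ by $c_0A^{1+r}=1/n$.
- If $r>1$, let $m_i=n^{D-i}$, and define $A>0$ by $c_0A^{1+r}=n$.

Put $\Delta=A^{1-r}$ and $w_i=m_iA^{2i}$. In both cases,

$$\Delta=c_0^{\frac{r-1}{r+1}}n^{-2\theta},\qquad w_i/w_{i+1}=c_0/\Delta.$$

Choose $n$, independently of $D$, so large that

$$3GC\Delta\le\delta/2,\qquad c_0/(3\Delta)\ge(3n)^{2\theta'}. \tag{7}$$

Consider the ternary tree of depth $D$, in which node $k$ has children $k1,k2,k3$. A node $k$ at depth $i=i(k)$ carries three groups of $m_i$ players, with mean actions $A^iy^k\in\mathbb R^3$. Let $\bar y^k$ be the mean of the entries of $y^k$. Define

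$$u^\top Qu=|u|^2+\Delta\sum_{k\text{ not a leaf}}w_{i(k)}|\tau^k|^2,\qquad \tau_j^k=(\Pi y^k)_j/\Delta-G\bar y^{kj}.$$

We have $\sum_kw_{i(k)}|y^k|^2\le|u|^2$ and

$$\Delta w_i|\tau^k|^2\le\tfrac2\Delta w_i|y^k|^2+4w_{i+1}\sum_j|y^{kj}|^2.$$

Hence $I\preceq Q\preceq LI$ with $L=5+2/\Delta$, independently of $D$.

**Step 3: The trajectory.** At a node $k$ of depth $i$, run the rule of Lemma 5 in the local time $t/\Delta^i$. It generates a signal $\zeta^k$ from $\varepsilon^k=y^k-Y^k\mathbf 1$. The reference is $Y=\delta t/4$ at the root, and

$$Y^{kj}=\big((\Pi y^k)_j/\Delta-\zeta_j^k\big)/G$$

at the other nodes. Apply the error $A^D\zeta_j^k$ to the $j$th group of each leaf $k$, and zero error elsewhere. For leaves, write $\tau^k:=\zeta^k$.

With identical actions within groups, (4) becomes

$$\Delta^i\dot y^k=-\phi_0(\zeta^k+d^k),\qquad d^k=y^k+\Pi(\tau^k-\zeta^k)+F^k\mathbf 1,$$

where $F=0$ at the root and $F^{kj}=-c_0G\tau_j^k/3$. Between sampling instants, the error is a known continuous function of time, so Peano's theorem provides a solution.

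Suppose that $|d^k|_\infty\le\delta$ for all $k$ on $[0,t^*]\subset[0,1]$. Lemma 5(a) gives $\Delta^{i+1}|\dot Y^{kj}|\le2C/G=\delta/4$. Thus Lemma 5(b) applies at every node, and $|\Pi y^k|\le|\varepsilon^k|\le C\Delta$. It follows that

$$|Y^k|\le\delta/4,\qquad |\tau_j^k-\zeta_j^k|\le GC\Delta\le C,\qquad |F^k|\le\delta/6,$$

where we used $\tau_j^k-\zeta_j^k=G(Y^{kj}-\bar y^{kj})$ at nodes that are not leaves. By (7),

$$|d^k|_\infty\le\delta/4+C\Delta+2GC\Delta+\delta/6\le11\delta/12.$$

Each $d^k$ is continuous and starts at zero. Hence the solution exists and satisfies these bounds on all of $[0,1]$.

**Step 4: The gain.** At the root, $y_j(1)\ge\delta/4-C\Delta\ge\delta/8$. Also, $\|e\|^2\le3^Dw_DC^2$. By (7),

$$\frac{|u(1)|}{\|e\|}\ge\frac\delta{8C}\left(\frac{c_0}{3\Delta}\right)^{D/2}\ge\frac\delta{8C}(3n)^{D\theta'}.$$

The tree has at most $5(3n)^D$ players. For $N\ge5$, take the largest $D$ with $5(3n)^D\le N$, and leave the remaining players at zero. Then $(3n)^D>N/(15n)$, which gives the claim. For $N<5$, take $Q=I$. ∎

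## V. THE BEST POSSIBLE FIXED-TIME LAWS

### A. An Integral Test

We now let the designer choose the law, with the requirement that one law serve all population sizes.

**Theorem 4.**

1. Every fixed-time law satisfies
$$\sum_{N=1}^\infty\frac1{N\kappa_N^2}<\infty\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\kappa_N}{\sqrt{\ln N}}=\infty.$$
2. If $b_N>0$ is nondecreasing and $\sum_N1/(Nb_N^2)<\infty$, then some fixed-time law satisfies $\kappa_N\le4b_N/b_1$ for all $N$.

*Proof.* 1) Let $s_N=N^{-1/2}$. For large $N$, we have $s_N\le\phi(s_N)\le1$, so $s_N\phi(s_N)\in[1/N,1]$. Therefore $\nu(0)\underline R_N\ge\sqrt N\,\phi(s_N)$. Since $s_N-s_{N+1}\ge\frac14N^{-3/2}$,

$$\frac1{N\nu(0)\underline R_N}\le\frac{N^{-3/2}}{\phi(s_N)}\le4\int_{s_{N+1}}^{s_N}\frac{ds}{\phi(s)}.$$

Hence $\sum_N1/(N\underline R_N)<\infty$. As $\underline R_N$ is nondecreasing, summing over the indices between $\sqrt N$ and $N$ shows that $(\ln N)/\underline R_N\to0$. Both claims now follow from Theorem 1.

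2) Let $B(t)=b_{\lfloor\mathrm e^t\rfloor}^2$ for $t\ge0$. Then $\int_0^\infty dt/B(t)=\sum_N\ln(1+1/N)/b_N^2<\infty$. For $t>0$, define $F$ by the Hardy average

$$\frac1{F(t)}=\frac2{t^2}\int_0^t\frac{\sigma\,d\sigma}{B(\sigma)}=2\int_0^1\frac{\sigma\,d\sigma}{B(\sigma t)}.$$

The second expression shows that $F$ is nondecreasing and that $b_1^2\le F\le B$. The first shows that $F(t)/t^2$ is nonincreasing and, by Fubini's theorem, that $\int_0^\infty dt/F=2\int_0^\infty dt/B$.

Set $\nu(\omega)=F(3+|\omega|)$. Then $\ln\nu$ is $\frac23$-Lipschitz, so (2) defines an increasing homeomorphism $\phi$ of $(0,\infty)$. Its odd extension is a fixed-time law, because

$$\int_0^\infty\frac{ds}{\phi(s)}=\int_{\mathbb R}\frac{1-(\ln\nu)'(\omega)}{2\nu(\omega)}\,d\omega\le\int_{\mathbb R}\frac{d\omega}{\nu(\omega)}<\infty.$$

If $|\omega-\omega'|\le\ln N$ and $t=3+|\omega'|$, then

$$\nu(\omega)\le F(t+\ln N)\le4F(\max\{t,\ln N\})\le4\max\{\nu(\omega'),b_N^2\}.$$

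Thus $\overline R_N\le4b_N^2/b_1^2$, and Theorem 1 gives $\kappa_N\le4b_N/b_1$. ∎

### B. A Logarithmic Illustrative Example

For $r>1$, consider

$$\phi(s)=s\,\big(r+\big|\ln|s|\big|\big)^r,\qquad \phi(0)=0. \tag{8}$$

**Proposition 1.** The function (8) is a fixed-time law. For some $c>0$ and all $N\geq 1$,

$$c\,(1+\ln N)^{r/2}\le\kappa_N\le2\left(1+\tfrac1r\ln N\right)^{r/2}.$$

*Proof.* For positive $s\ne1$, we have $d\ln\phi/d\ln s=1\pm r/(r+|\ln s|)\in(0,2)$. Also, $\int_0^\infty ds/\phi=2r^{1-r}/(r-1)$. Hence $\phi$ is a fixed-time law, and $\omega=\ln(s\phi(s))$ satisfies $1\le d\omega/d\ln s\le3$. The lower derivative bound gives $\overline R_N\le(1+\frac1r\ln N)^r$. The upper one, with $\phi(1)>1$, gives $\nu(-\ln N)\ge(r+\frac13\ln N)^r$. Now apply Theorem 1. ∎

**Remark 3.** It is essential in Theorem 4 that the law not depend on $N$. If $N\geq2$ is known in advance, one can choose $\alpha,\beta$ in (6) with $\theta\le1/\log_2N$. Theorem 2 then gives $\kappa_N\le2$ for that $N$.

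## VI. CONCLUSION

In the worst case over the games and plants of [1], decoupled fixed-time gradient play needs a stability margin that grows with the number of players. Its order is $N^\theta$ for the two-power law. Over all common laws that are independent of $N$, the achievable nondecreasing bounds are, up to a constant, exactly those with $\sum_N1/(Nb_N^2)<\infty$. We have not optimized the constants in the lower bounds, and we do not claim that the bounds of Theorem 1 match for every law. Restricted plant classes and player-dependent laws remain to be studied.

## APPENDIX

**Lemma 4.** Let $\phi$ be a fixed-time law, $Q=Q^\top\succeq I$, and $0<\kappa<\Gamma(Q)$. Then some quadratic loop with matrix $Q$ and ratio greater than $\kappa$ has a nonconstant periodic solution.

*Proof.* **Step 1: A periodic error.** Choose a solution of (4) on $[0,T_1]$ and $E>\|e\|$ with $|u(T_1)|>\kappa E$. Extend $u$ and $e$ by zero to $t<0$. Let $\varrho_j$ be smooth probability densities supported in $[0,1/j]$, and put

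$$z_j=(Qu+e)*\varrho_j,\qquad u_j(t)=-\int_0^t\phi(z_j),\qquad e_j=z_j-Qu_j.$$

The pair $(u_j,e_j)$ solves (4), and $e_j$ is $\mathcal C^1$ and vanishes for $t\le0$. The $z_j$ are uniformly bounded and converge to $Qu+e$ in $L^1$, so $u_j\to u$ uniformly. Since $e_j=e*\varrho_j+Q(u*\varrho_j-u_j)$, we have $\|e_j\|<E$ for large $j$. We may thus assume that $e$ is $\mathcal C^1$ on $(-\infty,T_1]$.

Extend $e$ to a compactly supported $\mathcal C^1$ function with $\|e\|<E$, and continue $u$. It stays bounded, because Lemma 2 shows that $u^\top Qu$ decreases when $|Qu|\ge2S_NE$. Once $e$ has vanished, (5) holds with $M=0$, so $u$ reaches zero in finite time.

Take a later time $T$, and extend $(u,e)$ from $[0,T]$ by $(u,e)(t+T)=-(u,e)(t)$. Since $\phi$ is odd, this is a $2T$-periodic $\mathcal C^1$ solution of $\dot u=-\phi(Qu+e)$.

Let $\Lambda=\max|u|>\kappa E$. Choose a unit vector $\mathbf c$ such that $y=\mathbf c^\top u$ attains the value $\Lambda$. Choose $\Lambda'\in[\Lambda/2,\Lambda)$ and $b\ge1$ with

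$$\frac{b\Lambda'}{(b+5)E}>\kappa,\qquad\text{and set}\qquad K=\frac E{b\Lambda'}. \tag{9}$$

**Step 2: The orbit of the plant.** Take a continuous, positive, $T$-periodic weight $k_0$, concentrated near the maxima of $|y|$, such that $\int_0^Tk_0|y|>\Lambda'\int_0^Tk_0$. For $k=\epsilon k_0$, let $\xi,\rho$ be the $2T$-periodic solutions of the linear equations

$$\dot\xi=-k(\xi-y),\qquad \dot\rho=-b^{-2}k\,(\rho-b|\xi-y|).$$

Each has oscillation $O(\epsilon)$ and the same $k_0$-weighted mean as its input. The weighted mean of $y$ is zero. For small $\epsilon>0$, we therefore have $|\xi|\le\Lambda/2$ and $\rho>b\Lambda'$. Consequently,

$$b|\xi-y|<3\rho,\qquad |e|/K<\rho. \tag{10}$$

Define a curve in $\mathbb R^{N+2}$ by

$$v(t)=\left(\frac eK,\ \sqrt{\rho^2-|e/K|^2}\,\cos\frac{\pi t}T,\ \sqrt{\rho^2-|e/K|^2}\,\sin\frac{\pi t}T\right).$$

It is $\mathcal C^1$, satisfies $|v|=\rho$, and determines $t$ modulo $2T$ continuously. By Tietze's theorem, there are continuous maps $\hat k$ and $\Omega$ on $\mathbb R^{N+2}$, with $\hat k\ge\min k>0$ and $\Omega$ skew-symmetric, such that

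$$\hat k(v(t))=k(t),\qquad \Omega(v(t))=(\dot vv^\top-v\dot v^\top)/\rho^2.$$

Along the curve, $\Omega(v)v=\dot v-(\dot\rho/\rho)v$.

**Step 3: The loop.** Let $x=(\xi,v)\in\mathbb R^{N+3}$ and $h(u)=(\mathbf c^\top u,0)$, so that $\ell=1$. Write $w=\xi-\mathbf c^\top u$ and $s=|x-h(u)|$. Along the orbit, $s$ lies in an interval $[s_1,s_2]\subset(0,\infty)$. With $\sigma(s)=\max\{\sqrt{s_1/s},\,1,\,s/s_2\}$, define the plant

$$\dot\xi=-\hat k(v)\sigma(s)\,w,\qquad \dot v=\Omega(v)v-\frac{\hat k(v)\sigma(s)}{b^2}\left(1-\min\left\{3,\frac{b|w|}{|v|}\right\}\right)v.$$

This vector field extends continuously to $v=0$ and to $s=0$, and it vanishes when $x=h(u)$.

Let $Hx$ be the first $N$ coordinates of $v$. The common quadratic cost gives $\mathcal G=Qu+KHx$, so Assumption 2 holds with $\mu=1$. Along the orbit, $\mathcal G=Qu+e$ and $\sigma=1$. By (10), the periodic function $(\xi,v,u)$ solves (3).

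**Step 4: Assumption 1.** Let $\gamma=b+4$. Given $\hat u$, put $d=\mathbf c^\top(u-\hat u)$, so that $\tilde x=(w+d,v)$. Write $X=|w|$ and $Y=|v|/b$. If $|\tilde x|\ge\gamma|u-\hat u|$, then $|d|\le(X+bY)/(b+3)$ and $s\ge\frac45|\tilde x|$. By skew-symmetry of $\Omega$ and $2XY\le X^2+Y^2$,

$$\tilde x^\top f\le-\hat k\sigma\left(X^2+Y^2-XY-\frac{X(X+bY)}{b+3}\right)\le-\hat k\sigma\,\frac{X^2+Y^2}{2(b+3)}\le-\frac{\hat k\,\sigma(s)s^2}{2b^2(b+3)}.$$

Since $\sigma(s)s^2\ge\max\{\sqrt{s_1}\,s^{3/2},s^3/s_2\}$, Assumption 1 holds with $p=3/4$, $q=3/2$, and $a$ independent of $\hat u$. The ratio is $1/(K(b+5))$, which exceeds $\kappa$ by (9). ∎

**Lemma 5.** Let $\phi$ be an odd increasing homeomorphism of $\mathbb R$ that is not linear. There are $\delta\in(0,1]$ and $C\ge1$ with the following property. For each $\Delta>0$, there is a rule that reads $\varepsilon(j\Delta)\in\mathbb R^3$ at each time $j\Delta$, $j=0,1,\dots$, and then fixes a signal $\zeta$ on $[j\Delta,(j+1)\Delta]$, such that:

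(a) $\zeta$ is continuous and piecewise affine, with $\zeta(0)=0$, $\Pi\zeta=\zeta$, $|\zeta|\le C$, and $|\dot\zeta|\le C/\Delta$. Moreover, $|\phi(\zeta+d)|\le C$ whenever $|d|_\infty\le\delta$.

(b) If $\varepsilon(0)=0$ and $\dot\varepsilon=-\phi(\zeta+d)-d'$, with $|d|_\infty,|d'|_\infty\le\delta$ almost everywhere on $[0,t^*]$, then $|\varepsilon|\le C\Delta$ on $[0,t^*]$.

*Proof.* If $\phi$ mapped $\mathbf 1^\perp$ into itself, it would be additive and hence linear. So there is $\zeta^3\in\mathbf 1^\perp$ with $\phi(\zeta^3)\notin\mathbf 1^\perp$. With $\zeta^1=(1,-1,0)$ and $\zeta^2=(0,1,-1)$, the vectors $\phi(\zeta^i)$ form a basis of $\mathbb R^3$. Thus, for $Z=\{\pm\zeta^1,\pm\zeta^2,\pm\zeta^3\}$, there is $c>0$ with

$$\max_{\zeta\in Z}\varepsilon^\top\phi(\zeta)\ge c|\varepsilon|\qquad\text{for all }\varepsilon\in\mathbb R^3.$$

Let $V\ge c$ bound $|\phi(\zeta+d)+d'|$ for $\zeta$ in the convex hull of $Z$ and $|d|_\infty,|d'|_\infty\le1$. Choose $\delta\in(0,1]$ such that $|\phi(\zeta+d)+d'-\phi(\zeta)|\le c/4$ for $\zeta\in Z$ and $|d|_\infty,|d'|_\infty\le\delta$.

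Write $\varepsilon_j=\varepsilon(j\Delta)$. The rule picks $\zeta_j\in Z$ maximizing $\varepsilon_j^\top\phi(\zeta_j)$. It moves $\zeta$ affinely from its current value to $\zeta_j$ during a time $c\Delta/(8V)$, and then holds it there. This gives (a) for large $C$.

Under the hypotheses of (b), each full sampling period gives

$$\varepsilon_{j+1}-\varepsilon_j=-\Delta(\phi(\zeta_j)+o_j),\qquad |o_j|\le2V\cdot\frac c{8V}+\frac c4=\frac c2.$$

Since $|\dot\varepsilon|\le V$,

$$|\varepsilon_{j+1}|^2\le|\varepsilon_j|^2-c\Delta|\varepsilon_j|+V^2\Delta^2.$$

Thus $|\varepsilon_{j+1}|\le|\varepsilon_j|$ whenever $|\varepsilon_j|\ge V^2\Delta/c$. By induction, $|\varepsilon_j|\le(V^2/c+V)\Delta$. Hence $|\varepsilon(t)|\le(V^2/c+2V)\Delta$, and enlarging $C$ gives (b). ∎

## REFERENCES

[1] M. Tang, M. Krstic, and J. I. Poveda, "A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games," arXiv:2512.21314, 2025.

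[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] J. I. Poveda, M. Krstic, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Autom. Control*, vol. 68, pp. 1954–1969, 2023.

[5] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros, and F. Dörfler, "Online feedback equilibrium seeking," arXiv:2210.12088, 2022.

[6] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964, 2024.

[7] L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, "Nash equilibrium seeking without agent communications," arXiv:2612.18109, 2026.

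[8] E. D. Sontag, "Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning," arXiv:2108.02632, 2021.

[9] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, "A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems," *Automatica*, vol. 32, 1996.

[10] K. Gustafson, *Antieigenvalue Analysis*. World Scientific, 2012.

[11] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, vol. 11, 1988.

[12] G. L. Wagner and E. Lauga, "Crawling scallop: Friction-based locomotion with one degree of freedom," arXiv:1303.2669, 2013.

[13] N. Bolotnik, M. Pivovarov, I. Zeidis, and K. Zimmermann, "The motion of a two-body limbless locomotor along a straight line in a resistive medium," *Z. Angew. Math. Mech.*, vol. 96, 2016.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.
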